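\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Proof of Strong Convexity\\ for the Dilated Perturbed Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extensive-form perfect equilibrium asks for sensible play even after a
mistake. First-order methods can compute an approximate variant of it, given
a strongly convex function on the polytope of perturbed strategies. Kroer,
Farina, and Sandholm showed that the dilated perturbed entropy is such a
function. Their proof expands its Hessian and then invokes an earlier
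inductive analysis of the unperturbed case.

In this paper, we prove their strong convexity theorem from one identity: the
dilated perturbed entropy is a separable entropy plus a convex function.
Convexity of the remainder is a one-line calculation in one variable. The
proof uses no mixed partial derivatives and no earlier result on treeplexes.
It gives the original moduli in both the $\ell_2$ and $\ell_1$ norms under a
weaker condition on the weights. That condition also admits weights for which
the convergence bound has no exponential dependence on depth.
\end{abstract}

\section{Introduction}

A Nash equilibrium of an \emph{extensive-form game (EFG)} can behave poorly
once play leaves the equilibrium path. \emph{Extensive-form perfect
equilibrium (EFPE)} addresses this by forcing a small probability onto every
action and letting that probability vanish \citep{Selten75}. In two-player
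zero-sum games an EFPE can be found by linear programming \citep{FG17}, but
large games call for iterative algorithms such as the \emph{excessive gap
technique (EGT)} of \citet{Nesterov05}. These need a strongly convex
\emph{distance-generating function (DGF)} on each strategy polytope, which is
usually built by the dilation construction of \citet{Hoda10}.

\citet{KFS17}, henceforth KFS, introduced the dilated perturbed entropy as a
DGF for perturbed games. Their main theorem (Theorem~2 in their paper) gives
its strong convexity moduli for all weights that obey a certain nonlinear
recurrence. The proof has two stages. The first computes all second-order
partial derivatives, rearranges a fourfold sum, and bounds the result by the
Hessian of the unperturbed dilated entropy. The second cites two theorems of
\citet{KWKS17}, which rest on an induction over depth with a quadratic
minimization at each step.

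Later work made the \emph{unperturbed} case easier, and we borrow from it.
The closest result is the dilatable global entropy of \citet{FKS21}. For
particular weights, they show that the dilated entropy agrees on the polytope
with a separable entropy, whose modulus follows from Cauchy--Schwarz; see also
\citet[Theorem~5.1 and Lemma~5.2]{HFY23}. \citet[Lemma~9]{LKL21} observe that
raising the weights preserves strong convexity. \citet[Lemma~5.1]{FKF24} split
the weight-one dilated entropy into a separable entropy and a convex
remainder, in order to bound its modulus in a different norm. None of these
arguments treats perturbations. In the perturbed setting, \citet{BMT22} give
an $\ell_2$ modulus for a closely related function with one specific choice of
weights.

In this paper, we show that the Hessian stage can be dropped along with the
induction. The idea is to compare the perturbed and unperturbed entropies
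\emph{before} dilating, when they are still functions of one variable, and to
weight the unperturbed one by the auxiliary numbers $\alpha_j$ of the
recurrence. A single scalar inequality (Lemma~\ref{lem:scalar}) then disposes
of both the perturbation and the actual weights. What remains is the
telescoping sum and the Cauchy--Schwarz step of \citet{FKS21}, which we carry
out in full. We then derive the diameter and convergence bounds, for which the
only outside result is Nesterov's general guarantee for EGT.

\section{Preliminaries}

We consider two-player zero-sum EFGs with perfect recall, and mostly keep the
notation of KFS. We write $\eta(t)=t\log t$, with the natural logarithm and
$\eta(0)=0$.

\subsection{Perturbations and Perfection}

For $\xi>0$, the \emph{$\xi$-perturbed game} requires each action at each
information set to have probability at least $\xi$. Limit points of its Nash
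equilibria as $\xi\to0$ are EFPEs. Solving it for a fixed small $\xi$ is the
approximate variant of EFPE studied by KFS.

\subsection{Saddle-Point Problems and Strong Convexity}

In sequence form \citep{Stengel96}, solving the perturbed game means solving
\begin{equation}\label{eq:bspp}
  \min_{x\in\cX^\xi}\ \max_{y\in\cY^\xi}\ \langle x,Ay\rangle ,
\end{equation}
where $\cX^\xi,\cY^\xi$ are the perturbed treeplexes defined below.

\begin{definition}
A function $F$ on a convex set $C$ is \emph{strongly convex with modulus
$\varphi$} with respect to $\|\cdot\|$ if, for all $x,y\in C$ and $t\in[0,1]$,
\[
  F(tx+(1-t)y)\le tF(x)+(1-t)F(y)-\tfrac{\varphi}{2}\,t(1-t)\|x-y\|^2 .
\]
\end{definition}

Adding a convex function to $F$ preserves this inequality. For smooth $F$ the
inequality holds if, at each point of $C$, the second derivative in each
direction $h$ is at least $\varphi\|h\|^2$. We also use the textbook fact that
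dilation preserves convexity.

\begin{fact}\label{fac:dilation}
If $f$ is convex on $[\xi,\infty)$, then $(u,v)\mapsto v f(u/v)$ is convex on
the cone $\{v>0,\ u\ge\xi v\}$.
\end{fact}

Indeed, this map is positively homogeneous, and Jensen's inequality with
weights $\frac{v}{v+v'}$ and $\frac{v'}{v+v'}$ says that it is subadditive.

\subsection{Treeplexes}

A player's strategy polytope is a \emph{treeplex} $Q$. Its coordinates are
partitioned into \emph{simplexes} $j\in S_Q$, one for each information set,
and the simplexes form a rooted forest. Simplex $j$ has an index set $\bbI_j$
of size $n_j$. Unless it is a root, it has a parent coordinate $p_j$ in the
simplex above it; for a root we set $q_{p_j}=1$. For $i\in\bbI_j$, let
$\cD_j^i=\{k:p_k=i\}$ be the set of simplexes directly below $i$. The treeplex
and its perturbed version are
\begin{align*}
  Q&=\Big\{q\ge0:\ \textstyle\sum_{i\in\bbI_j}q_i=q_{p_j}
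        \text{ for all } j\in S_Q\Big\},\\
  Q^\xi&=\big\{q\in Q:\ q_i\ge\xi q_{p_j}
        \text{ for all } j\in S_Q,\ i\in\bbI_j\big\}.
\end{align*}
We assume that $c_j:=1-n_j\xi>0$ for all $j$. Every coordinate of a point of
$Q^\xi$ lies in $(0,1]$. Finally, let $M_Q=\max_{q\in Q}\|q\|_1$.

\section{The Distance-Generating Function for the $\xi$-Perturbed Game}

The \emph{dilated perturbed entropy} with weights $\beta_j$ is the function on
$Q^\xi$ given by
\begin{equation}\label{eq:dgf}
  \omega(q)=\sum_{j\in S_Q}\beta_j\,q_{p_j}\sum_{i\in\bbI_j}
     \eta\!\left(\frac{q_i/q_{p_j}-\xi}{c_j}\right).
\end{equation}
KFS consider all weights that satisfy
\begin{equation}\label{eq:kfs}
  \alpha_j=1+\max_{i\in\bbI_j}\sum_{k\in\cD_j^i}
      \frac{\alpha_k\beta_k}{\beta_k-\alpha_k},
  \qquad
  \beta_j=\alpha_j\ \text{at roots},\qquad
  \beta_j>\alpha_j\ \text{elsewhere}.
\end{equation}
Reading \eqref{eq:kfs} from the leaves up, every $\alpha_j$ is positive and
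each fraction is at least $\alpha_k$. So \eqref{eq:kfs} implies the linear
condition
\begin{equation}\label{eq:linear}
  \beta_j\ge\alpha_j>0
  \quad\text{and}\quad
  w_i:=\alpha_j-\sum_{k\in\cD_j^i}\alpha_k\ge1
  \qquad\text{for all } j\in S_Q,\ i\in\bbI_j ,
\end{equation}
which is all that we use.

\begin{lemma}\label{lem:scalar}
If $\beta_j\ge\alpha_j>0$, then
$f_j(t):=\beta_j\,\eta\big(\frac{t-\xi}{c_j}\big)-\alpha_j\,\eta(t)$ is convex
on $[\xi,\infty)$.
\end{lemma}

\begin{proof}
The function is continuous, and for $t>\xi$ we have
$f_j''(t)=\frac{\beta_j}{c_j(t-\xi)}-\frac{\alpha_j}{t}\ge0$, because
$0<c_j(t-\xi)\le t$.
\end{proof}

\begin{theorem}\label{the:main}
Suppose that the weights satisfy \eqref{eq:kfs}, or more generally
\eqref{eq:linear}. Then $\omega$ is strongly convex on $Q^\xi$, with modulus
$1$ for the $\ell_2$ norm and modulus $1/M_Q$ for the $\ell_1$ norm.
\end{theorem}

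\begin{proof}
Let $q\in Q^\xi$. Since $\sum_{i\in\bbI_j}q_i=q_{p_j}$, we have
\[
  q_{p_j}\sum_{i\in\bbI_j}\eta(q_i/q_{p_j})
  =\sum_{i\in\bbI_j}\eta(q_i)-\eta(q_{p_j}).
\]
Multiply by $\alpha_j$ and sum over $j$. On the right, $\eta(q_i)$ receives
$\alpha_j$ from its own simplex and $-\alpha_k$ from each $k\in\cD_j^i$, while
$\eta(q_{p_j})=0$ at roots. The total is $\sum_i w_i\eta(q_i)$. By the
definition of $f_j$, it follows that
\begin{equation}\label{eq:split}
  \omega(q)=\sum_i w_i\,\eta(q_i)
     \;+\;\sum_{j\in S_Q}\sum_{i\in\bbI_j}q_{p_j}\,f_j(q_i/q_{p_j}).
\end{equation}
The double sum is convex by Lemma~\ref{lem:scalar} and
Fact~\ref{fac:dilation}. The first sum has second derivative
$\sum_i w_ih_i^2/q_i\ge\sum_i h_i^2/q_i$ in direction $h$. This is at least
$\|h\|_2^2$ because $q_i\le1$, and it is at least
$\|h\|_1^2/\|q\|_1\ge\|h\|_1^2/M_Q$ by Cauchy--Schwarz.
\end{proof}

This completes the proof of the main theorem of KFS. It matters that we
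telescope with $\alpha$ and not with $\beta$. For a root with a single child
simplex of weight $10$, recurrence \eqref{eq:kfs} gives the root weight
$19/9$, so telescoping with $\beta$ would produce the negative coefficient
$19/9-10$. It also matters that we stay on the polytope, where
\eqref{eq:split} holds. The original argument bounds the Hessian of $\omega$
even in directions that leave the affine hull of $Q$, which neither the
theorem nor EGT requires.

We now turn to the consequences for EGT. The function $\omega$ is continuous
on $Q^\xi$, and it is smooth where all constraints $q_i\ge\xi q_{p_j}$ are
strict. At any other point its slope toward the uniform strategy is $-\infty$,
so it has no subgradient there. It therefore has a continuous selection of
subgradients wherever they exist, as is required of a DGF. Let
$\Omega=\max_{Q^\xi}\omega-\min_{Q^\xi}\omega$, and let $\varphi$ denote the
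$\ell_1$ modulus. \citet[Theorem~6.3]{Nesterov05} shows that $T$ iterations of
EGT on \eqref{eq:bspp}, with his choice of smoothing parameters, give a
feasible pair $(\bar x,\bar y)$ with
\begin{equation}\label{eq:egt}
  \max_{y\in\cY^\xi}\langle\bar x,Ay\rangle
  -\min_{x\in\cX^\xi}\langle x,A\bar y\rangle
  \le\frac{4\|A\|}{T+1}
     \sqrt{\frac{\Omega_\cX\Omega_\cY}{\varphi_\cX\varphi_\cY}},
  \qquad \|A\|=\max_{i,l}|A_{il}| .
\end{equation}

To bound $\Omega/\varphi$ we need some more notation. Let $Q_j$ be the
treeplex rooted at $j$. Let $b_j$ be the distance from $j$ up to its root, let
$d_j$ be the largest distance from $j$ down to a leaf simplex, and let
$d_Q=\max_j d_j$. Define $M_{Q_j,r}$ like $M_{Q_j}$, but counting only the
simplexes within distance $r$ of $j$. Let $m=\max_j n_j$. We consider two
choices of weights:
\[
  \text{(a)}\quad\beta_j=M_{Q_j},
  \qquad\qquad
  \text{(b)}\quad\beta_j=2+\sum_{r=1}^{d_j}2^r\,(M_{Q_j,r}-1).
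\]
Choice (a) is that of \citet{FKS21} for unperturbed games. Choice (b) is that
of KFS. Their Theorem~3 multiplies it by $M_Q$, which does not change
$\Omega/\varphi$, and states the bound $2^{d_Q+2}M_Q^2\log m$.

\begin{theorem}\label{the:diameter}
Weights (a) give $\Omega/\varphi\le(d_Q+1)M_Q^2\log m$. Weights (b) give
$\Omega/\varphi\le2^{d_Q+1}M_Q^2\log m$.
\end{theorem}

\begin{proof}
A point of $Q_j$ consists of a distribution $(q_i)_{i\in\bbI_j}$ and, for each
$k\in\cD_j^i$, a point of $Q_k$ scaled by $q_i$. Hence
\begin{equation}\label{eq:M}
  M_{Q_j}=1+\max_{i\in\bbI_j}\sum_{k\in\cD_j^i}M_{Q_k},
  \qquad M_Q=\sum_{j:\,b_j=0}M_{Q_j}.
\end{equation}
Thus Theorem~\ref{the:main} applies, with $\alpha_j=M_{Q_j}$, whenever
$\beta_j\ge M_{Q_j}$ for all $j$.

For $q\in Q$, put $L_b=\sum_{j:\,b_j=b}q_{p_j}M_{Q_j}$. By \eqref{eq:M},
$L_0=M_Q$ and
\[
  L_{b+1}=\sum_{j:\,b_j=b}\ \sum_{i\in\bbI_j}q_i\sum_{k\in\cD_j^i}M_{Q_k}
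  \le L_b ,
\]
so $L_b\le M_Q$ for all $b$. Each inner sum in \eqref{eq:dgf} is the negative
entropy of a distribution on at most $m$ points, and so lies in $[-\log m,0]$.
Therefore $\Omega\le(\log m)\max_{q\in Q}\sum_j\beta_jq_{p_j}$.

For (a), we have $\varphi\ge1/M_Q$ and
$\sum_j\beta_jq_{p_j}=\sum_{b=0}^{d_Q}L_b\le(d_Q+1)M_Q$.

For (b), we have $2M_{Q_j}\le\beta_j\le2^{d_j+1}M_{Q_j}$. If $d_j=0$, all
three quantities equal $2$. Otherwise, the lower bound follows by keeping only
the term $r=d_j$ of the sum, for which $M_{Q_j,r}=M_{Q_j}$. The upper bound
follows from $M_{Q_j,r}\le M_{Q_j}$ and $\sum_{r=1}^{d_j}2^r=2^{d_j+1}-2$.
Applying Theorem~\ref{the:main} to $\omega/2$ gives $\varphi\ge2/M_Q$. Since
$d_j\le d_Q-b_j$, we also have
$\sum_j\beta_jq_{p_j}\le\sum_{b=0}^{d_Q}2^{d_Q-b+1}L_b\le2^{d_Q+2}M_Q$.
\end{proof}

\begin{theorem}\label{the:rate}
Let $m$ be the size of the largest simplex of either player, and let
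\[
  N=\|A\|\,M_\cX M_\cY\sqrt{2^{d_\cX+2}\,2^{d_\cY+2}}\ \frac{\log m}{\epsilon}.
\]
With weights (a), EGT solves \eqref{eq:bspp} to accuracy $\epsilon$ within
\[
  4\|A\|\,M_\cX M_\cY\sqrt{(d_\cX+1)(d_\cY+1)}\ \frac{\log m}{\epsilon}\ \le\ N
\]
iterations. With weights (b), it does so within $2N$ iterations.
\end{theorem}

\begin{proof}
Substitute Theorem~\ref{the:diameter} into \eqref{eq:egt}, and use
$d+1\le2^d$ for integers $d\ge0$.
\end{proof}

One constant differs from the original. Theorem~4 of KFS states the count $N$
for weights (b). That figure appears to omit the factor $4$ in
\eqref{eq:egt}, since their diameter bound substituted into \eqref{eq:egt}
yields $4N$. For weights (b) we prove $2N$ and do not claim $N$. Weights (a)
do achieve $N$.

\section{Conclusion and future research}

We proved the strong convexity theorem of KFS by writing the dilated perturbed
entropy as a separable entropy plus dilations of convex functions of one
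variable. The argument needs only $\beta_j\ge M_{Q_j}$, so the small weights
known for unperturbed games remain valid under perturbation.

Lemma~\ref{lem:scalar} is the only place where the form of the perturbed
entropy enters the proof of Theorem~\ref{the:main}. The proof is unchanged if
each action has its own positive lower bound $\xi_i$ and its own continuous
scalar function, provided that this function has second derivative at least
$\alpha_j/t$ for $t>\xi_i$. It would be interesting to know whether some other
function in this class keeps the smoothed best responses cheap and converges
faster at rarely reached information sets.

\end{document}
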